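\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Hd}{\mathcal H^{d-1}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{An exact edge energy for filter-weighted area regularization under multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what a learned area regularizer measures when its filters are small compared with the image. The regularizer, due to Yang, Ratti and Guo, weights the surface area of an image $u$ by nonlinear functions of convolutions of $u$ itself. For arbitrary filters and positive weights we prove that the $\Gamma$-limit exists and that, away from edges, it retains only the means of the filters. For the gray-level weight $(k*u)^p$ we compute the limit exactly, in every dimension. If $p\ge1$, an edge between gray levels $s<t$ costs $2^{-p}\min\{(t-s)(t+s)^p,\ s^{p+1}+t^{p+1}\}$, whichever even averaging filter is used. For $p>1$, every optimal edge above an explicit contrast carries a black outline. If $p\le1$ and the filter is positive definite, the limit is the local weighted area. The proofs treat the increments inside an edge as the players of a tournament.
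\end{abstract}

\section{Introduction}

Speckle is usually modeled by $y=(Au)\eta$, where $u$ is the unknown image, $A$ is a blur and $\eta$ is Gamma noise of mean one. The noise is stronger where the image is brighter. Variational methods therefore combine a fidelity adapted to the Gamma law \cite{AA} with a regularizer whose strength grows with the gray level.

In the models of \cite{DGW,Zhang}, this strength is a gray-level indicator computed from the data, such as $(G_\sigma*y)^p$ for a Gaussian filter $G_\sigma$. Solution-driven methods \cite{LB} update such weights by a fixed-point iteration. Yang, Ratti and Guo \cite{YRG} place the filters inside the energy. The area term of their regularizer is
\begin{equation}\label{eq:intro}
\int\sum_{l=1}^N\psi_l(k_l*u)\sqrt{\epsilon+|\nabla u|^2}\,dx,\qquad 0\le u\le a,
\end{equation}
with learned filters $k_l$ and influence functions $\psi_l$. They interpret the weight as an estimate of the gray level, the prototype being $(G_\sigma*u)^p$ up to normalization. Since the filters are small, this suggests that the prototype behaves like the local energy $\int u^p\sqrt{\epsilon+|\nabla u|^2}$. At an edge, however, the image can lower its own weight by changing on the scale of the filter. We ask what an edge really costs.

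For the local energy with weight $\psi(u)$, a jump from $s$ to $t$ costs $\int_s^t\psi$ \cite{DM}. Other jump costs arise when total variation is weighted by a separately penalized phase field \cite{ABS}, or when a nonlinear function is applied to local averages of the squared gradient \cite{BDM}. Brezis and Nguyen \cite{BN} study nonconvex nonlocal energies whose $\Gamma$-limit lies strictly below their pointwise limit. For nonlocal phase transitions with a quadratic interaction, Alberti and Bellettini \cite{AB} prove by rearrangement that optimal interfaces are one-dimensional. None of these results covers \eqref{eq:intro}, and we know of no earlier computation of its limit.

Our main result, Theorem \ref{thm:main}, gives the edge cost for the weight $(k*u)^p$ as the filter width tends to zero:
\begin{equation}\label{eq:gp}
g_p(s,t)=\begin{cases}
\dfrac{|t^{p+1}-s^{p+1}|}{p+1},&0<p\le1,\\[2mm]
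2^{-p}\min\bigl\{|t-s|(t+s)^p,\ s^{p+1}+t^{p+1}\bigr\},&p\ge1.
\end{cases}
\end{equation}
The second line holds for every even averaging filter, however anisotropic, and the first for every positive definite one. Thus the local interpretation is correct exactly when $p\le1$. For $p>1$, edges are cheaper than ramps, and strong edges are cheapest when a black line separates their two sides. For weights with $\psi(z)/z$ nonincreasing, the cost is the largest integral of a concave minorant of $\psi$. For arbitrary filters and positive weights, it is given by a cell formula. Throughout we work in the continuum and omit the curvature term of \cite{YRG}.

The cell formula is obtained by the blow-up method \cite{FM}. To evaluate it, we observe that the filter responses along a monotone edge are the scores of a tournament. Score vectors were characterized by Landau and Moon \cite{Landau,Moon}, and Joe \cite{Joe} realized them by paired comparison models; see also \cite{AK}. The resulting optimization problem and its dual are known from Bayesian persuasion \cite{DwM}. These ideas handle monotone one-dimensional profiles. The main new step, Lemma \ref{lem:power}, excludes all other competitors. It depends on the weight being a power: after a small constant is added to $z^2$, dashed outlines can beat every one-dimensional profile.

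Section \ref{sec:model} sets up the model, and Section \ref{sec:conv} proves convergence for general filters. Section \ref{sec:edge} computes the edge energy. Section \ref{sec:structure} describes optimal edges and shows that the hypotheses cannot be dropped. Conclusions are in Section \ref{sec:end}, and Appendix \ref{app} lists the standard facts we use.

\section{Filter-weighted area at small filter scales}\label{sec:model}

\subsection{The continuum regularizer}

Let $\T=\R^d/\mathbb Z^d$ with $d\ge1$, let $X=L^1(\T;[0,a])$, and fix $\epsilon\ge0$. For $u\in BV$, the area measure $\A(u)$ is the total variation of the vector measure $(\sqrt\epsilon\,dx,Du)$. It splits into a diffuse part and a jump part,
\[
\A(u)=\tilde\A(u)+|u^+-u^-|\,\Hd\llcorner J_u .
\]
Let $k=(k_1,\dots,k_N)\in L^1(\R^d;\R^N)$ and $k_\delta=\delta^{-d}k(\cdot/\delta)$. For measurable $u\colon\R^d\to[0,a]$, the function $k_\delta*u$ is continuous. Let $Z\subset\R^N$ be the closure of the set of all values of such functions; it is compact. Given a continuous $\Psi\colon Z\to[0,\infty)$, for instance $\Psi(z)=\sum_l\psi_l(z_l)$, define
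\[
R_\delta(u)=\int_\T\Psi(k_\delta*u)\,d\A(u)\quad\text{for }u\in X\cap BV,
\]
and $R_\delta=+\infty$ elsewhere on $X$. We consider two settings.

\begin{assumption}[Positive weight]\label{as:P}
The function $\Psi$ is positive on $Z$.
\end{assumption}

\begin{assumption}[Gray-level indicator]\label{as:G}
We have $N=1$, and $k$ is an even averaging filter: it is continuous, even and nonnegative, with $\int k=1$ and $k(0)>0$. The function $\Psi=\psi$ is nondecreasing on $Z=[0,a]$, positive on $(0,a]$, and satisfies $\psi(2z)\le C\psi(z)$ for $z\le a/2$.
\end{assumption}

Under Assumption \ref{as:G} we write $\Phi(z)=\int_0^z\psi$. We call $k$ positive definite if its Fourier transform is nonnegative, as is the case for Gaussians.

\subsection{Edge profiles and the limit functional}

\begin{definition}
Let $s,t\in[0,a]$ and let $\nu$ be a unit vector. A \emph{profile} is a function $U\in BV_{\rm loc}(\R^d;[0,a])$ that is periodic under a cubic lattice of $\nu^\perp$ and that, for some $T$, equals $s$ on $\{x\cdot\nu<-T\}$ and $t$ on $\{x\cdot\nu>T\}$. If $Y$ is a half-open cell of the lattice, we set
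\[
E(U)=\frac1{\Hd(Y)}\int_{Y+\R\nu}\Psi(k*U)\,d|DU|,\qquad g(s,t,\nu)=\inf_U E(U).
\]
\end{definition}

A sharp step shows that $g\le C|t-s|$. Rotating a profile and attaching small, distant steps to it shows that $g$ is upper semicontinuous. With $\psi_0(z)=\Psi(z\int k)$, put
\begin{equation}\label{eq:R0}
R_0(u)=\int_\T\psi_0(\tilde u)\,d\tilde\A(u)+\int_{J_u}g(u^-,u^+,\nu_u)\,d\Hd
\end{equation}
for $u\in X\cap BV$, and $R_0=+\infty$ otherwise. Under Assumption \ref{as:G} with $\psi(0)=0$, we enlarge the domain to all $u\in X$ with $\Phi(u)\in BV$. Jump points and Lebesgue points are then those of $\Phi(u)$, and $u\vee\tau\in BV$ for $\tau>0$. In that case the first integral in \eqref{eq:R0} means $\sup_{\tau>0}\int_{\{\tilde u>\tau\}}\psi(\tilde u)\,d\tilde\A(u\vee\tau)$.

Let $Q$ be an open unit cube centered at $0$ with a face normal to $\nu$. Let $\bar u$ be the step equal to $s$ for $x\cdot\nu<0$ and to $t$ for $x\cdot\nu>0$.

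\begin{definition}
An \emph{edge sequence} for $(s,t,\nu)$ of cost at most $\theta$ consists of scales $\delta_j\to0$ and functions $u_j\in BV_{\rm loc}(\R^d;[0,a])$ such that $u_j\to\bar u$ in $L^1(2Q)$ and
\[
\sup_j\int_{2Q}\Psi(k_{\delta_j}*u_j)\,d|Du_j|<\infty,\qquad
\limsup_j\int_Q\Psi(k_{\delta_j}*u_j)\,d|Du_j|\le\theta .
\]
\end{definition}

A profile $U$ gives the edge sequence $U(\cdot/\delta_j)$, of cost at most $E(U)$. Edge sequences also arise by blow-up.

\begin{remark}\label{rem:blow}
Let $\delta_j\to0$, and let $u_j\to u$ in $X$ with $u$ in the domain of $R_0$. Suppose that $\mu_j=\Psi(k_{\delta_j}*u_j)\A(u_j)$ converges weakly to a finite measure $\mu$. Let $\theta$ be the density of $\mu$ with respect to $\Hd\llcorner J_u$. Rescale to $u_j(x+\rho\,\cdot)$, with filter scale $\delta_j/\rho$. By (A3) of the appendix and a diagonal argument, $\Hd$-a.e.\ $x\in J_u$ admits an edge sequence for $(u^-(x),u^+(x),\nu_u(x))$ of cost at most $\theta(x)$.
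\end{remark}

\section{Convergence analysis for general learned filters}\label{sec:conv}

We start with the upper bound, which needs neither assumption.

\begin{lemma}\label{lem:rec}
For every $u\in X\cap BV$, one has $\Gamma\text{-}\limsup_{\delta\to0}R_\delta(u)\le R_0(u)$.
\end{lemma}
\begin{proof}
Let $\sigma=|u^+-u^-|\Hd\llcorner J_u$ and $\sigma_g=g(u^-,u^+,\nu_u)\Hd\llcorner J_u$. For $x\in J_u$, let $\bar u_x$ be the step through $x$ with data $(u^-(x),u^+(x),\nu_u(x))$, and let $g_x$ be the corresponding value of $g$. Fix $\eta>0$. By (A1), (A3) and Fubini's theorem, $\sigma$-a.e.\ $x$ is the center of closed balls $B$, of arbitrarily small radius $\rho$, with $|Du|(\partial B)=0$ and
\[
|B|+\int_{\partial B}|u-\bar u_x|\,d\Hd\le\eta\sigma(B),\qquad
\omega_{d-1}\rho^{d-1}g_x<\sigma_g(B)+\eta\sigma(B).
\]
The Vitali--Besicovitch theorem gives finitely many disjoint such balls $B_i$, with centers $x_i$ and radii $\rho_i$, that cover all but $\eta$ of the mass of $\sigma$. Choose profiles $U_i$ for which the second inequality still holds with $E(U_i)$ in place of $g_{x_i}$. Set $u_\delta=U_i((\cdot-x_i)/\delta)$ on $B_i$ and $u_\delta=u$ elsewhere. As $\delta\to0$, the functions $u_\delta$ converge to a function within $C\eta$ of $u$ in $L^1$.

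At each Lebesgue point of $u$ outside the balls, $k_\delta*u_\delta\to\tilde u\int k$. By dominated convergence, this region contributes at most $\int\psi_0(\tilde u)\,d\tilde\A(u)+C\eta$ in the limit. The spheres contribute at most $C\eta$, since inside $B_i$ the function $u_\delta$ differs from $\bar u_{x_i}$ only in a slab of width $O(\delta)$.

In the interior of $B_i$, the difference $k_\delta*u_\delta-(k*U_i)((\cdot-x_i)/\delta)$ tends to zero locally uniformly. There the measures $|Du_\delta|$ converge, together with their masses, to a multiple of $\Hd$ on the equatorial disc. By periodicity, the interior contributes at most $\omega_{d-1}\rho_i^{d-1}E(U_i)+C|B_i|$ in the limit.

Altogether $\limsup R_\delta(u_\delta)\le R_0(u)+C\eta$. We let $\eta\to0$ and use the lower semicontinuity of the upper $\Gamma$-limit.
\end{proof}

For the lower bound away from edges, we fold the gray scale. This preserves the diffuse variation and makes the amplitude small.

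\begin{lemma}\label{lem:diffuse}
Let $u_j\in X\cap BV$ converge in $L^1$ to $u\in BV$. Let $w_j\ge0$ be continuous, bounded in $L^\infty$ and in $BV$, and convergent in $L^1$ to $w$. If $w_j\A(u_j)\le\mu_j$ and $\mu_j$ converges weakly to a finite measure $\mu$, then $\mu\ge\tilde w\,\tilde\A(u)$.
\end{lemma}
\begin{proof}
We may assume that $|Dw_j|$ converges weakly to a finite measure $\sigma$. For $h>0$, let $S(z)=\operatorname{dist}(z,2h\mathbb Z)$. Then $0\le S\le h$, and $|S'|=1$ outside a discrete set. By (A2),
\[
\bigl|\bigl(\sqrt\epsilon\,w_j\,dx,\ D(w_jS(u_j))\bigr)\bigr|\le w_j\A(u_j)+h|Dw_j|.
\]
By lower semicontinuity, $m=(\sqrt\epsilon\,w\,dx,D(wS(u)))$ satisfies $|m|\le\mu+h\sigma$. The diffuse part of $m$ is
\[
\bigl(\sqrt\epsilon\,w\,dx,\ \tilde wS'(\tilde u)\tilde Du+S(\tilde u)\tilde Dw\bigr).
\]
Hence $|m|\ge\tilde w\tilde\A(u)-h|Dw|$, and we let $h\to0$.
\end{proof}

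\begin{theorem}[General filters]\label{thm:general}
Under Assumption \ref{as:P}, the functionals $R_\delta$ $\Gamma$-converge to $R_0$ in $X$, and sequences of bounded energy are relatively compact.
\end{theorem}
\begin{proof}
Bounded energy implies a $BV$ bound, hence compactness. In view of Lemma \ref{lem:rec}, it suffices to prove $\mu(\T)\ge R_0(u)$ in the setting of Remark \ref{rem:blow}.

Apply Lemma \ref{lem:diffuse} to $w_j=\Psi_*(k_{\delta_j}*u_j)$, where $0\le\Psi_*\le\Psi$ is Lipschitz, and let $\Psi_*\uparrow\Psi$. This gives $\mu\ge\psi_0(\tilde u)\tilde\A(u)$. Since $\tilde\A(u)$ does not charge $J_u$, it remains to show that an edge sequence of cost at most $\theta$ forces $g(s,t,\nu)\le\theta$.

Along a subsequence of the edge sequence, the measures $|Du_j|$ converge weakly in $2Q$. After a further extraction, almost every $\rho<1$ has two properties: the limit measure does not charge $\partial(\rho Q)$, and the traces of $u_j$ on $\partial(\rho Q)$ converge to $\bar u$ in $L^1$. Let $V_j=u_j$ in $\rho Q$ and $V_j=\bar u$ in the rest of $\rho Q+\R\nu$, and extend $V_j$ periodically along $\nu^\perp$. Then $V_j(\delta_j\,\cdot)$ is a profile.

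The jumps created on $\partial(\rho Q)$ have vanishing total mass. The variation of $u_j$ in a thin neighborhood of $\partial(\rho Q)$ is small for all large $j$. Finally, $k_{\delta_j}*(V_j-u_j)\to0$ locally uniformly in $\rho Q$. Hence $g(s,t,\nu)\le\rho^{1-d}\theta$, and we let $\rho\uparrow1$.
\end{proof}

\begin{remark}
If all filters have mean zero, then $\psi_0$ is the constant $\Psi(0)$. Away from edges, the limit is then a multiple of the unweighted area, whatever has been learned.
\end{remark}

\section{Edge energy computation for gray-level indicators}\label{sec:edge}

Assumption \ref{as:G} holds from now on. We write $x=(\ell,\xi)$, where $\xi=x\cdot\nu$ and $\ell\in\nu^\perp$ labels a line across the edge, so that $Q=Y\times(-\frac12,\frac12)$. Reversing $\nu$ if necessary, we take $s<t$.

\subsection{Upper bound via tournament scores}

Define
\begin{equation}\label{eq:c}
c(s,t)=\sup\Bigl\{\int_s^t\chi:\ \chi\text{ continuous and concave},\ \chi\le\psi\text{ on }[s,t]\Bigr\}.
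\end{equation}
If $\psi$ is concave, then $c(s,t)=\Phi(t)-\Phi(s)$. If $\psi$ is convex, Jensen's inequality and a supporting line give $c(s,t)=(t-s)\psi(\frac{s+t}2)$.

\begin{lemma}\label{lem:upper}
For $0\le r\le s<t\le a$ and every $\nu$, one has $g(s,t,\nu)\le c(r,s)+c(r,t)$. In particular, $g(s,t,\nu)\le c(s,t)$.
\end{lemma}
\begin{proof}
We construct increasing staircases from $s$ to $t$ whose costs tend to $c(s,t)$. This suffices. Indeed, $k$ is even, so the same construction gives a descent from $s$ to $r$, which we place far before an ascent from $r$ to $t$.

Apply the minimax theorem \cite{Sion} to $\int(\psi-\chi)\,d\pi+\int_s^t\chi$. Here $\pi$ ranges over the weakly compact set of positive measures of mass $t-s$ on $[s,t]$, and $\chi$ over the cone of continuous concave functions. We obtain $\pi$ such that
\[
\int\psi\,d\pi=c(s,t),\qquad\int\chi\,d\pi\ge\int_s^t\chi\quad\text{for all such }\chi .
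\]
Let $q$ be the nondecreasing quantile function of $\pi$ on $(0,t-s)$. Testing with $\chi(z)=\min\{z,s+m\}$ gives $\int_0^mq\ge sm+m^2/2$ for $0\le m\le t-s$. Testing with affine functions gives equality for $m=t-s$.

Let $h=(t-s)/n$ and $\bar z=(s+t)/2$, and let $z_i$ be the mean of $q$ on $((i-1)h,ih)$. The partial sums of $(z_i)$ dominate those of $(s+h(i-\frac12))$, and the totals agree. Write $\xi_{(1)}\le\dots\le\xi_{(n)}$ for the ordered entries of a vector in $\R^n$. Rearrangement and Abel summation give
\begin{equation}\label{eq:major}
\sum_i(z_i-\bar z)\xi_i\le\frac h2\sum_i(2i-n-1)\xi_{(i)}=\frac h2\sum_{i<j}|\xi_i-\xi_j|.
\end{equation}

We now realize these scores by a paired comparison model, as in \cite{Joe}. Put $K(\xi)=\int_{\{x\cdot\nu<\xi\}}k$ and $\Theta(\xi)=\int_0^\xi(K-\frac12)$. The function $\Theta$ is even and $C^1$, and $\Theta(\xi)/|\xi|\to\frac12$ at infinity. For $0<\beta<1$, consider
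\[
h\sum_{i<j}\Theta(\xi_i-\xi_j)-\beta\sum_i(z_i-\bar z)\xi_i .
\]
This function is invariant under common translations, and by \eqref{eq:major} it is coercive modulo them. At a minimizer,
\[
s+h\sum_{j=1}^nK(\xi_i-\xi_j)=\bar z+\beta(z_i-\bar z)\qquad(1\le i\le n).
\]
The left side is the value of $k*U$ at $\xi_i$ for the staircase $U=s+h\sum_j\mathbf 1_{\{\xi>\xi_j\}}$. Hence $E(U)=h\sum_i\psi(\bar z+\beta(z_i-\bar z))$. As $\beta\to1$ and $n\to\infty$, this tends to $\int\psi(q)=c(s,t)$.
\end{proof}

\subsection{Reduction to monotone ramps}

When $\psi(0)=0$, bounded energy gives no $BV$ bound, because small bright specks on a black background are almost free. The next lemma removes them.

\begin{lemma}\label{lem:compact}
Let $O\subset\R^d$ be open, let $\delta_j\to0$, and let $u_j\in BV_{\rm loc}(\R^d;[0,a])$ satisfy $\sup_j\int_O\psi(k_{\delta_j}*u_j)\,d|Du_j|<\infty$. Then a subsequence converges in $L^1_{\rm loc}(O)$ to some $u$ with $\Phi(u)\in BV_{\rm loc}(O)$. Moreover, let $\zeta\colon[0,a]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[\tau,a]$. Then there are functions $0\le\hat u_j\le u_j$, bounded in $BV_{\rm loc}(O)$, that converge to $u\zeta(u)$ along the same subsequence.
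\end{lemma}
\begin{proof}
Choose $\rho>0$ so that $k$ has a positive lower bound on $B_{2\rho}$, and let $\varrho$ be the normalized indicator of $B_\rho$. Put $w_j=\varrho_{\delta_j}*u_j$ and $v_j=k_{\delta_j}*u_j$. If $|x-x'|\le\rho\delta_j$, then $w_j(x')\le Cv_j(x)$, and hence $\psi(w_j(x'))\le C\psi(v_j(x))$. Since $|\nabla w_j|\le\varrho_{\delta_j}*|Du_j|$, Fubini's theorem gives
\[
\int_{O'}|\nabla\Phi(w_j)|\,dx\le C\int_O\psi(v_j)\,d|Du_j|
\]
for $O'\Subset O$ and large $j$. Along a subsequence, therefore, $w_j\to u$ in $L^1_{\rm loc}(O)$ with $\Phi(u)\in BV_{\rm loc}(O)$. Also $u_j\to u$ weakly, because $u_j-w_j\to0$ in distributions.

Set $\hat u_j=u_j\zeta(w_j)$. We have $\zeta+|\zeta'|\le C\psi$, so
\[
|D\hat u_j|\le C\psi(v_j)|Du_j|+C|\nabla\Phi(w_j)|\,dx .
\]
Thus $\hat u_j$ is bounded in $BV_{\rm loc}(O)$. It converges weakly to $u\zeta(u)$, hence strongly. Finally, $\int_{O'}(u_j-\hat u_j)\to\int_{O'}u(1-\zeta(u))\le\tau|O'|$, so that $\limsup\int_{O'}|u_j-u|\le2\tau|O'|$. Since $\tau$ is arbitrary, $u_j\to u$.
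\end{proof}

\begin{definition}
A \emph{ramp field} with top $e\in[0,a]$ and floor $r\colon Y\to[0,e]$ is a Borel function $V(\ell,\xi)$, $Y$-periodic in $\ell$, whose sections $V_\ell=V(\ell,\cdot)$ are all nondecreasing from $r(\ell)$ to $e$, or all nonincreasing from $e$ to $r(\ell)$. Its energy is
\[
E_\delta(V)=\int_Y\int_\R\psi\bigl(k_\delta*V(\ell,\xi)\bigr)\,d|DV_\ell|(\xi)\,d\ell .
\]
\end{definition}

This energy does not penalize variation along the edge. We next show that every edge contains two ramp fields with a common floor.

\begin{lemma}\label{lem:reduce}
Consider an edge sequence for $(s,t,\nu)$ of cost at most $\theta$, and let $\eta_0>0$. There are $s'<t'$, within $\eta_0$ of $s$ and $t$, with the following property. For infinitely many $j$ there are ramp fields $V^-,V^+$, with tops $s',t'$ and a common floor $r$, such that
\[
E_{\delta_j}(V^-)+E_{\delta_j}(V^+)\le\theta+\eta_0,\qquad
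\int_Y\essinf_{|\xi|<1/2}u_j(\ell,\xi)\,d\ell\le\int_Yr+\eta_0 .
\]
\end{lemma}
\begin{proof}
Let $0<\eta<(t-s)/2$.

\medskip\noindent\textbf{1. Good lines.}
Apply Lemma \ref{lem:compact} in $2Q$, with $\tau$ so small that $\bar u\zeta(\bar u)=\bar u$. Along a subsequence, $|D\hat u_j|$ converges weakly to a Radon measure $\sigma$ on $2Q$. Choose nondegenerate closed intervals $I^-\subset(-\frac12,0)$ and $I^+\subset(0,\frac12)$ with $\sigma(\overline Y\times I^\pm)<\eta^2$.

Call a line $\ell\in Y$ good if $u_j(\ell,\cdot)\in BV_{\rm loc}$ and if, on each of $I^\pm$, both the variation of $\hat u_j(\ell,\cdot)$ and the mean of $|\hat u_j-\bar u|+|u_j-\bar u|$ are less than $\eta/2$. By (A4) and Markov's inequality, the bad lines have measure at most $5\eta$ for large $j$. On a good line, $u_j\ge\hat u_j\ge\bar u-\eta$ a.e.\ on $I^\pm$. Also, $|u_j-s|<\eta$ on a subset of positive measure of the right half of $I^-$.

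\medskip\noindent\textbf{2. Monotone envelopes.}
Let $M(z)$ be the length of $\{z'\in[0,z]:z'<t-\eta,\ |z'-s|>\eta\}$. The function $M$ is nondecreasing and $1$-Lipschitz, with $M(z)\le z$. Put $s'=M(s)$ and $t'=M(t)$; these are within $3\eta$ of $s$ and $t$.

On a good line, let $f=M(u_j(\ell,\cdot))$. Then $f=t'$ on $I^+$ and $f\ge s'$ on $I^-$, with equality on a non-null part of the right half of $I^-$. Let $H$ be the convex hull of $I^-\cup I^+$. For $\xi$ in the interior of $H$, define
\[
f^+(\xi)=\essinf_{H\cap(\xi,\infty)}f,\qquad f^-(\xi)=s'\wedge\essinf_{H\cap(-\infty,\xi)}f,\qquad r(\ell)=\essinf_Hf\le s'.
\]
The function $f^+$ increases from $r(\ell)$ to $t'$, and $f^-$ decreases from $s'$ to $r(\ell)$. Both are at most $f$ a.e.\ on $H$. Both are constant within a fixed distance $\rho_0>0$ of each end of $H$, and we extend them by these constants.

The increment of a running infimum over an interval is at most the variation of $f$ there, so $|Df^\pm|\le|Df|$. Take a point $\xi_0\in H$ at which a one-sided limit of $f$ equals $r(\ell)$. Then $f^+$ is constant to the left of $\xi_0$, $f^-$ is constant to the right, and at most one of them jumps at $\xi_0$. The two measures are therefore mutually singular, and
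\begin{equation}\label{eq:sub}
|Df^-|+|Df^+|\le|Df|\le|Du_j(\ell,\cdot)| .
\end{equation}
Set $V^\pm_\ell=f^\pm$ on good lines. On bad lines, take $r=0$ and steps at $\xi=0$. Extend periodically.

\medskip\noindent\textbf{3. Comparison of energies.}
Let $b_j(\ell)$ be the $k_{\delta_j}$-mass of the offsets $(\ell',\xi')$ such that $|\xi'|\ge\rho_0$ or $\ell-\ell'$ is not a good line of $Y$. Then $\int_Yb_j\le6\eta$ for large $j$. On a good line, at every point of the support of $DV_\ell^\pm$,
\[
k_{\delta_j}*V^\pm\le k_{\delta_j}*u_j+a\,b_j(\ell).
\]
Let $\omega$ be a concave nondecreasing modulus of continuity of $\psi$. On each line the two ramps have total variation at most $2a$. Using the monotonicity of $\psi$, \eqref{eq:sub}, (A4) and Jensen's inequality, we obtain
\[
E_{\delta_j}(V^-)+E_{\delta_j}(V^+)\le\theta+2a\,\omega(6a\eta)+10a\eta\,\psi(a)+o(1).
\]
Finally, $M(z)\ge z-2\eta$ for $z\le s+\eta$, so $\essinf_Hu_j(\ell,\cdot)\le r(\ell)+2\eta$ on good lines. Both claims follow by taking $\eta$ small.
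\end{proof}

\subsection{Lower bounds via pairs of lines}

Let $V$ be a ramp field with top $e$, normalized to take the midpoint value at each jump of a section. Draw $\ell_1$ uniformly from $Y$ and, independently, $(\ell',\xi')$ with density $k_\delta$. Put
\[
\ell_2=\ell_1-\ell'\ \text{(modulo the lattice)},\qquad f_1=V_{\ell_1},\qquad f_2=V_{\ell_2}(\cdot-\xi'),\qquad r_i=r(\ell_i).
\]
Then $k_\delta*V(\ell_1,\cdot)=\E[f_2\mid\ell_1]$. Since $k$ is even, the triples $(\ell_1,\ell_2,\xi')$ and $(\ell_2,\ell_1,-\xi')$ have the same law. The two lines are thus exchangeable, up to a common translation in $\xi$.

For Borel sets $B_1,B_2\subset\R$ with $m_i=|Df_i|(B_i)$, we have
\begin{equation}\label{eq:pair}
\int_{B_1}f_2\,d|Df_1|+\int_{B_2}f_1\,d|Df_2|\ge r_2m_1+r_1m_2+m_1m_2 .
\end{equation}
Indeed, for nondecreasing ramps, $f_i(\xi)=r_i+\int P(\xi-\xi_*)\,dDf_i(\xi_*)$, where $P$ is the Heaviside function with $P(0)=\frac12$. Now use $P\ge0$ and $P(\xi)+P(-\xi)=1$. Nonincreasing ramps follow by reflection. For $B_1=B_2=\R$ there is equality, which reads
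\begin{equation}\label{eq:total}
\int f_2\,d|Df_1|+\int f_1\,d|Df_2|=e^2-r_1r_2 .
\end{equation}

Our first bound extends Landau's score inequalities to ramp fields.

\begin{lemma}\label{lem:concave}
Suppose that $k$ is positive definite and that $\psi(z)/z$ is nonincreasing. Then $c$ is continuous, and every ramp field with top $t$ and floor $r\le s$ satisfies $E_\delta(V)\ge c(s,t)$.
\end{lemma}
\begin{proof}
Given a competitor $\chi$ in \eqref{eq:c}, define on $[0,a]$
\[
\chi^*(z)=\max\{\beta\chi(w):\ 0\le\beta\le1,\ s\le w\le t,\ \beta w\le z\}.
\]
This function is nonnegative, nondecreasing and upper semicontinuous, and $\chi^*\ge\chi$ on $[s,t]$. It is concave, because $\beta\chi(w)$ is a concave function of $(\beta,\beta w)$. It is therefore continuous. Moreover $\chi^*\le\psi$, since $\beta\psi(w)\le\psi(\beta w)$.

Thus the supremum in \eqref{eq:c} may be taken over the continuous, concave, nondecreasing functions with $0\le\chi\le\psi$ on all of $[0,a]$. In particular, $c$ is Lipschitz. With $v=k_\delta*V$, it remains to prove for these $\chi$ that
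\begin{equation}\label{eq:landau}
\int_Y\int\chi(v)\,d|DV_\ell|\,d\ell\ge\int_s^t\chi .
\end{equation}
On $[0,t]$, such a $\chi$ is a uniform limit of positive combinations of $1$ and the functions $\min\{z,b\}$ with $0<b\le t$. For $\chi=1$, \eqref{eq:landau} follows from $r\le s$.

Let $\chi(z)=\min\{z,b\}$ with $s\le b\le t$. Put $m(\ell)=|DV_\ell|(\{v(\ell,\cdot)<b\})$, $m_i=m(\ell_i)$ and $q=r+m-b$. By exchangeability and \eqref{eq:pair}, the left side of \eqref{eq:landau} is at least
\[
\E\bigl[r_2m_1+\tfrac12m_1m_2+b(t-r_1-m_1)\bigr]
=\tfrac12\E[q(\ell_1)q(\ell_2)]-\tfrac12\E[r_1r_2]+bt-\tfrac12b^2 .
\]
The first term on the right is nonnegative, by Parseval's identity and positive definiteness. The rest is at least $bt-\frac12b^2-\frac12s^2=\int_s^t\chi$. The case $b<s$ follows from the case $b=s$, because $\min\{z,b\}\ge\frac bs\min\{z,s\}$, with equality on $[s,t]$.
\end{proof}

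For superlinear powers, lines with different floors call for different minorants of $\psi$. We choose them so that their constant terms contribute the same amount on every line.

\begin{lemma}\label{lem:power}
Let $\psi(z)=z^p$ with $p\ge1$. Let $V^s,V^t$ be ramp fields with tops $s<t$ and a common floor $r$. Then
\[
E_\delta(V^s)+E_\delta(V^t)\ge g_p(s,t).
\]
\end{lemma}
\begin{proof}
Write $G=g_p(s,t)>0$. For $0\le z\le s$, define
\[
L(z)=s^p(s-z)+t^p(t-z),\qquad\alpha(z)=\bigl(G/L(z)\bigr)^{1/p}.
\]
The function $L$ is positive, affine and decreasing, so $\alpha$ is increasing. For $e\in\{s,t\}$, apply the tangent inequality
\[
v^p\ge p(\alpha e)^{p-1}v-(p-1)(\alpha e)^p
\]
on the line $\ell$, with $v=k_\delta*V^e$ and $\alpha=\alpha(r(\ell))$. Integrate against $|DV_\ell^e|$, whose mass is $e-r(\ell)$, and sum over $e$. The constant terms add up to $-(p-1)\alpha^pL(r(\ell))=-(p-1)G$.

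Let $f_1^e,f_2^e$ be the two random sections of $V^e$. Put $\alpha_i=\alpha(r_i)$, $I_e=\int f_2^e\,d|Df_1^e|$ and $I_e'=\int f_1^e\,d|Df_2^e|$. Exchangeability gives
\begin{equation}\label{eq:young}
E_\delta(V^s)+E_\delta(V^t)\ge\frac p2\,\E[\Pi]-(p-1)G,\qquad
\Pi=\sum_{e\in\{s,t\}}e^{p-1}\bigl(\alpha_1^{p-1}I_e+\alpha_2^{p-1}I_e'\bigr).
\end{equation}
We claim that $\Pi\ge2G$ for every pair of lines.

By symmetry, assume $r_1\ge r_2$, so that $\alpha_1\ge\alpha_2$. We have $I_e\ge r_2(e-r_1)$, and $I_e+I'_e=e^2-r_1r_2$ by \eqref{eq:total}. Since $I_e$ has the larger coefficient, $\Pi$ is at least its value at $I_e=r_2(e-r_1)$, $I_e'=e(e-r_2)$. Using $e^{p-1}\ge e^p/t$ and $\alpha_1\le\alpha(s)$, we find
\[
\Pi\ge\frac{r_2}t\,\alpha_1^{p-1}L(r_1)+\alpha_2^{p-1}L(r_2)
=G\Bigl(\frac{r_2}{t\alpha_1}+\frac1{\alpha_2}\Bigr)\ge G\,\phi(r_2),
\]
where
\[
\phi(z)=G^{-1/p}\bigl(z\,(t-s)^{1/p}+L(z)^{1/p}\bigr).
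\]
The function $\phi$ is concave on $[0,s]$, and its endpoint values are
\[
\phi(0)=\Bigl(\frac{s^{p+1}+t^{p+1}}G\Bigr)^{1/p},\qquad
\phi(s)=\Bigl(\frac{(t-s)(t+s)^p}G\Bigr)^{1/p}.
\]
Both are at least $2$ by \eqref{eq:gp}. Hence $\phi\ge2$ on $[0,s]$, and \eqref{eq:young} becomes
\begin{equation}\label{eq:stab}
E_\delta(V^s)+E_\delta(V^t)\ge G+\frac{pG}2\,\E\bigl[\phi(r_1\wedge r_2)-2\bigr]\ge G .\qedhere
\end{equation}
\end{proof}

\begin{theorem}[Exact edge energy]\label{thm:main}
Let Assumption \ref{as:G} hold, in any dimension $d\ge1$. In each of the following cases, the functionals $R_\delta$ $\Gamma$-converge to $R_0$ in $X$, sequences of bounded energy are relatively compact as $\delta\to0$, and $g$ depends neither on $k$ nor on $\nu$.
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item If $\psi(z)=z^p$ with $p\ge1$, then, for $s<t$,
\[
g(s,t,\nu)=2^{-p}\min\bigl\{(t-s)(t+s)^p,\ s^{p+1}+t^{p+1}\bigr\}.
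\]
\item If $k$ is positive definite and $\psi(z)/z$ is nonincreasing, then $g(s,t,\nu)=c(s,t)$ for $s<t$. In particular, $g=g_p$ when $\psi(z)=z^p$ with $0<p\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar g$ be the asserted edge cost, which is continuous. By Lemma \ref{lem:reduce}, combined with Lemma \ref{lem:power} or Lemma \ref{lem:concave}, an edge sequence of cost at most $\theta$ forces $\theta\ge\bar g(s,t)$. Applied to rescaled profiles, this gives $g\ge\bar g$. Lemma \ref{lem:upper}, with $r=s$ and $r=0$, gives $g\le\bar g$.

If $\psi(0)>0$, Theorem \ref{thm:general} completes the proof. Suppose that $\psi(0)=0$. Lemma \ref{lem:compact} gives compactness, and shows that limits of sequences of bounded energy lie in the domain of $R_0$.

For the lower bound, consider the setting of Remark \ref{rem:blow}. The first paragraph gives $\mu\ge g(u^-,u^+,\nu_u)\Hd\llcorner J_u$. Fix $\tau>0$ and take $\hat u_j$ from Lemma \ref{lem:compact}. Apply Lemma \ref{lem:diffuse} to $u_j\vee\tau$ and $w_j=\psi_*(k_{\delta_j}*\hat u_j)$, where $0\le\psi_*\le\psi$ is Lipschitz. This is allowed because $w_j\le\psi(k_{\delta_j}*u_j)$ and $\A(u_j\vee\tau)\le\A(u_j)$. Letting $\psi_*\uparrow\psi$ gives $\mu\ge\psi(\tilde u)\tilde\A(u\vee\tau)$ on $\{\tilde u>\tau\}$. Since $\tau$ is arbitrary, $\mu(\T)\ge R_0(u)$.

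For the upper bound, let $\Phi(u)\in BV$. We have $g(s,t,\nu)\le|\Phi(t)-\Phi(s)|$, so dominated convergence gives $R_0(u\vee\tau)\to R_0(u)$ as $\tau\to0$. Apply Lemma \ref{lem:rec} to $u\vee\tau$, and use the lower semicontinuity of the upper $\Gamma$-limit.
\end{proof}

\begin{remark}
Suppose there are finitely many measurements $(Au)_q=\int a_qu$, with $a_q\ge0$ integrable and nonzero, and data $y_q>0$. The fidelities of \cite{YRG} are $\sum_q\bigl(y_q/(Au)_q+\log(Au)_q\bigr)$ and $\sum_q\bigl((Au)_q-y_q\log(Au)_q\bigr)$. Each is a continuous map $\mathcal D\colon X\to(-\infty,+\infty]$ that is bounded below. Under Theorem \ref{thm:general} or \ref{thm:main}, asymptotic minimizers of $\mathcal D+\lambda R_\delta$, with $\lambda>0$, therefore converge along subsequences to minimizers of $\mathcal D+\lambda R_0$.
\end{remark}

\section{Structure of optimal edges}\label{sec:structure}

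\subsection{Consistency with the local model}

\begin{proposition}
Let Assumption \ref{as:G} hold with $k$ positive definite. Then $g(s,t,\nu)=|\Phi(t)-\Phi(s)|$ for all $s,t,\nu$ if and only if $\psi$ is concave.
\end{proposition}
\begin{proof}
If $\psi$ is concave, then $\psi(z)/z$ is nonincreasing and Theorem \ref{thm:main}(ii) applies. Conversely, the identity and Lemma \ref{lem:upper} give $c(0,a)=\int_0^a\psi$. Thus $\psi$ is an $L^1$ limit of concave functions. Being continuous, it is concave.
\end{proof}

\subsection{Black outlines}

Let $p>1$. The two terms in the minimum of \eqref{eq:gp} are the cost of a direct jump and the cost of a detour through black. With $z=s/t$, the detour is cheaper exactly when
\[
(1-z)(1+z)^p-1-z^{p+1}>0 .
\]
This expression vanishes at $z=0$ and is negative at $z=1$. Its derivative, divided by $(1+z)^{p-1}$, is strictly decreasing and equals $p-1$ at $z=0$. It therefore has a single root $1/\kappa_p$ in $(0,1)$, and for $s>0$ the detour wins exactly when $t/s>\kappa_p$. For example, $\kappa_2=2$. For the exponent $p=1.2$ of the reference indicator in \cite{YRG}, $\kappa_p\approx8.7$.

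Above this contrast the detour is unavoidable: an optimal edge becomes nearly black on most lines that cross it.

\begin{proposition}
Let $\psi(z)=z^p$ with $p>1$, and let $s>0$ and $t/s>\kappa_p$. Every edge sequence of cost at most $g_p(s,t)$ satisfies
\[
\int_Y\essinf_{|\xi|<1/2}u_j(\ell,\xi)\,d\ell\longrightarrow0 .
\]
\end{proposition}
\begin{proof}
In the proof of Lemma \ref{lem:power} we now have $\phi(0)=2<\phi(s)$. By concavity, $\phi(z)-2\ge c_1z$, with $c_1>0$ uniform for tops near $s$ and $t$. Let $\varrho$ be as in the proof of Lemma \ref{lem:compact}. Then $k\ge c_2\,\varrho*\varrho$ for some $c_2>0$, and $\varrho*\varrho$ is positive definite with integral one. Hence
\[
a\,\E[r_1\wedge r_2]\ge\E[r_1r_2]\ge c_2\Bigl(\int_Yr\Bigr)^2 .
\]
Apply \eqref{eq:stab} to the ramp fields of Lemma \ref{lem:reduce}. For small $\eta_0$ and some $c_3>0$ independent of $\eta_0$ and $j$,
\[
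c_3\Bigl(\int_Yr\Bigr)^2\le g_p(s,t)-g_p(s',t')+\eta_0 .
\]
Letting $\eta_0\to0$ shows that the lower limit in the statement is zero. The same argument applies to every subsequence.
\end{proof}

\subsection{On the sharpness of the hypotheses}

Theorem \ref{thm:main} implies that one-dimensional profiles are optimal. This fails for arbitrarily small perturbations of a power.

\begin{proposition}
Let $d=2$ and $\psi(z)=\gamma+z^2$ with $0<\gamma<a^2/8$. There are a mixture $k$ of two centered Gaussians and an edge $(s,t,\nu)$ for which $g(s,t,\nu)$ is strictly less than the infimum of $E$ over profiles that depend on $\xi$ only.
\end{proposition}
\begin{proof}
Take $t=a$, and choose $0<s<t/2$ with $(t-2s)(t+s)=8\gamma$. Put $P_1=(t-s)(t+s)^2/4$ and $P_2=(s^3+t^3)/4$. Then $P_1-P_2=2\gamma s$, so that
\[
c(s,t)=c(0,s)+c(0,t)=:g_* .
\]
Let a one-dimensional profile have essential infimum $r$, and form its two envelopes as in \eqref{eq:sub}. By \eqref{eq:total}, the mean filter response along the envelope with top $e$ is $(e+r)/2$. By Jensen's inequality, the profile costs at least $c(r,s)+c(r,t)$. This is a concave function of $r\in[0,s]$, so it is at least $g_*$.

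Let $G_\Lambda$ be the centered Gaussian with standard deviation $\Lambda$ in $\ell$ and $1$ in $\xi$. Let $k=(1-2\beta)G_1+2\beta G_\Lambda$, with $0<\beta<\frac12$. Consider the $2T$-periodic profile that equals $\bar u$, except that it vanishes on the dashes $T<\ell<2T$, $|\xi|<W$. Let $\Lambda\to\infty$, then $T\to\infty$, then $W\to\infty$.

The ends of the dashes cost $O(W/T)$. The filter response tends to $(1-\beta)(s+t)/2$ on the direct jumps, and to $(1+\beta)s/2$ and $(1+\beta)t/2$ on the two long sides of a dash. The cost therefore tends to
\[
g_*+\tfrac12P_1\bigl((1-\beta)^2-1\bigr)+\tfrac12P_2\bigl((1+\beta)^2-1\bigr)
=g_*-2\gamma s\beta+\tfrac12(P_1+P_2)\beta^2,
\]
which is less than $g_*$ for small $\beta$.
\end{proof}

\begin{remark}
Positive definiteness cannot be dropped for $p<1$. In the plane, let $k$ be the average of two unit Gaussians centered at $(\pm\Lambda,0)$. Take the $2\Lambda$-periodic profile that jumps from $0$ to $t$ at $\xi=-W$ for $0<\ell<\Lambda$, and at $\xi=W$ for $\Lambda<\ell<2\Lambda$. As $\Lambda\to\infty$ and then $W\to\infty$, the responses on these two jumps tend to $0$ and $t$. The cost tends to $t^{p+1}/2$, which is less than $t^{p+1}/(p+1)$.
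\end{remark}

\section{Conclusions}\label{sec:end}

At small filter scales, the area term of \cite{YRG} becomes a local weighted area plus an edge energy. For gray-level powers the edge energy is \eqref{eq:gp} in every dimension. The weight is a faithful gray-level indicator for $p\le1$. For $p>1$ it also favors sharp edges and outlines the strong ones in black. For general positive weights we have only the cell formula, and the dashed example shows that its value need not be given by one-dimensional profiles.

\appendix
\section{Functions of bounded variation and $\Gamma$-convergence}\label{app}

For $u\in BV$, we write $\tilde u$ for its Lebesgue value, $J_u$ for its jump set, $\nu_u$ for the normal, and $u^\pm$ for the two traces. The diffuse derivative $\tilde Du$ is the restriction of $Du$ to the complement of $J_u$, and $\tilde\A(u)=|(\sqrt\epsilon\,dx,\tilde Du)|$. The volume of the unit ball of $\R^{d-1}$ is $\omega_{d-1}$. The following facts, and the Vitali--Besicovitch covering theorem, can be found in \cite[Chapters 2 and 3]{AFP}.

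\begin{enumerate}[label=(A\arabic*)]
\item $\Hd$-almost every point, and hence $\A(u)$-almost every point, is a Lebesgue point or a jump point of $u$. At a jump point, the blow-ups of $u$ converge in $L^1_{\rm loc}$ to the corresponding step. The measure $\tilde Du$ vanishes on sets of $\sigma$-finite $\Hd$-measure.

\item If $S$ is Lipschitz and piecewise $C^1$, then $|DS(u)|\le\operatorname{Lip}(S)|Du|$ and $\tilde DS(u)=S'(\tilde u)\tilde Du$. Here $\tilde Du$ vanishes on each level set of $\tilde u$. For bounded $u,w\in BV$, one has $\tilde D(wu)=\tilde w\tilde Du+\tilde u\tilde Dw$. If $w$ is also continuous, then $|D(wu)-w\,Du|\le\|u\|_\infty|Dw|$.

\item Let $\mu$ be a finite measure, and let $\theta$ be the density of its absolutely continuous part with respect to $\Hd\llcorner J_u$. For $\Hd$-a.e.\ $x\in J_u$, with $Q$ oriented by $\nu_u(x)$,
\[
\theta(x)=\lim_{\rho\to0}\frac{\mu(x+\rho\overline Q)}{\rho^{d-1}}
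=\lim_{\rho\to0}\frac{\mu(\overline B_\rho(x))}{\omega_{d-1}\rho^{d-1}}<\infty .
\]

\item Almost every section $u(\ell,\cdot)$ is locally of bounded variation. For Borel $w\ge0$,
\[
\int\!\!\int w(\ell,\xi)\,d|Du(\ell,\cdot)|(\xi)\,d\ell\le\int w\,d|Du| .
\]
\end{enumerate}

The functionals $R_\delta$ $\Gamma$-converge to $R_0$ in $X$ if, for every $\delta_j\to0$ and $u\in X$, all sequences $u_j\to u$ satisfy $\liminf R_{\delta_j}(u_j)\ge R_0(u)$, and some sequence $u_j\to u$ satisfies $\limsup R_{\delta_j}(u_j)\le R_0(u)$. The upper $\Gamma$-limit is lower semicontinuous. Together with compactness, $\Gamma$-convergence implies that asymptotic minimizers converge along subsequences to minimizers of the limit \cite{DMbook}.

\begin{thebibliography}{99}\small
\bibitem{AB} G.~Alberti and G.~Bellettini. A nonlocal anisotropic model for phase transitions. Part I: the optimal profile problem. \emph{Math. Ann.}, 310, 1998.
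\bibitem{AK} D.~J. Aldous and B.~Kolesnik. To stay discovered: on tournament mean score sequences and the Bradley--Terry model. \emph{Stochastic Process. Appl.}, 150, 2022.
\bibitem{ABS} R.~Alicandro, A.~Braides, and J.~Shah. Free-discontinuity problems via functionals involving the $L^1$-norm of the gradient and their approximations. \emph{Interfaces Free Bound.}, 1, 1999.
\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{AA} G.~Aubert and J.-F. Aujol. A variational approach to removing multiplicative noise. \emph{SIAM J. Appl. Math.}, 68, 2008.
\bibitem{BDM} A.~Braides and G.~Dal Maso. Non-local approximation of the Mumford--Shah functional. \emph{Calc. Var. Partial Differential Equations}, 5, 1997.
\bibitem{BN} H.~Brezis and H.-M. Nguyen. Non-local functionals related to the total variation and connections with image processing. \emph{Ann. PDE}, 4, 2018.
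\bibitem{DM} G.~Dal Maso. Integral representation on $BV(\Omega)$ of $\Gamma$-limits of variational integrals. \emph{Manuscripta Math.}, 30, 1980.
\bibitem{DMbook} G.~Dal Maso. \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser, 1993.
\bibitem{DGW} G.~Dong, Z.~Guo, and B.~Wu. A convex adaptive total variation model based on the gray level indicator for multiplicative noise removal. \emph{Abstr. Appl. Anal.}, 2013.
\bibitem{DwM} P.~Dworczak and G.~Martini. The simple economics of optimal persuasion. \emph{J. Polit. Econ.}, 127, 2019.
\bibitem{FM} I.~Fonseca and S.~M\"uller. Relaxation of quasiconvex functionals in $BV(\Omega,\R^p)$ for integrands $f(x,u,\nabla u)$. \emph{Arch. Rational Mech. Anal.}, 123, 1993.
\bibitem{Joe} H.~Joe. Majorization, entropy and paired comparisons. \emph{Ann. Statist.}, 16, 1988.
\bibitem{Landau} H.~G. Landau. On dominance relations and the structure of animal societies: III. The condition for a score structure. \emph{Bull. Math. Biophys.}, 15, 1953.
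\bibitem{LB} F.~Lenzen and J.~Berger. Solution-driven adaptive total variation regularization. In \emph{Scale Space and Variational Methods in Computer Vision}, 2015.
\bibitem{Moon} J.~W. Moon. An extension of Landau's theorem on tournaments. \emph{Pacific J. Math.}, 13, 1963.
\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem{YRG} S.~Yang, L.~Ratti, and Z.~Guo. A geometry-based deep equilibrium model for image restoration under multiplicative Gamma noise. arXiv:2608.04944, 2026.
\bibitem{Zhang} Y.~Zhang, S.~Li, Z.~Guo, B.~Wu, and S.~Du. Image multiplicative denoising using adaptive Euler's elastica as the regularization. \emph{J. Sci. Comput.}, 90, 2022.
\end{thebibliography}
\end{document}
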